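\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\fro}{\mathrm{F}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{The Optimal Width of Simple ReLU Networks
for Eigenfunctions of the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural tangent kernel of a bias-free 2-layer ReLU network with
$d$-dimensional Gaussian input has explicit eigenfunctions such as
$\sqrt{d+2}\,x_1x_2/|x|$. Random hidden weights need a width of order
$d^2$ to approximate this function. We show that with the best hidden
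weights, the squared $L^2$ error at width $m$ has the exact order
$\min\{\log m,\sqrt d\}\,m^{-(d+2)/(d-1)}$, with constants independent
of $d$ and $m$. Thus the width need not grow with the dimension, but in
high dimension the Monte Carlo rate $1/m$ is missed by exactly one
logarithm. We prove the corresponding result for every even degree,
and we also determine the least possible size of the weights.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We study bias-free 2-layer ReLU networks
\[
f_{W,v}(x)=\sum_{i=1}^m v_i\,\phi(w_i\cdot x),\qquad \phi(s)=\max\{s,0\},
\]
whose input $x$ is a standard Gaussian vector in $\R^d$.
For Gaussian hidden weights $W=(w_1,\dots,w_m)$, \citet{TIT} found the
leading approximate eigenvectors of the Fisher information matrix of
$v$, and \citet{HTT} found the functions that they represent as
$m\to\infty$. \citet{T25} showed that these functions are
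eigenfunctions of the neural tangent kernel (NTK). The first two groups
are $|x|$ and the coordinates $x_l$. The third group contains
\[
F_{\alpha\beta}(x)=\frac{\sqrt{d+2}\;x_\alpha x_\beta}{|x|}.
\]
They proposed to approximate the network by a combination of these
eigenfunctions when $m$ is much larger than $d^2$.

We ask how far the width needed for one such eigenfunction can be
reduced if the hidden weights are chosen freely. The answer is
\begin{equation}\label{intro}
\inf_{W,v}\|F_{\alpha\beta}-f_{W,v}\|^2\asymp
\min\{\log m,\sqrt d\}\;m^{-\frac{d+2}{d-1}}
\end{equation}
for all $d\ge2$ and $m\ge2$, with absolute constants. In particular,
for small $\varepsilon$ the least width that achieves the error
$\varepsilon$ has order $\varepsilon^{-2}\log(1/\varepsilon)$ in every
dimension $d\ge\log^2(1/\varepsilon)$. The lower bound places no
restriction on the weights. For the normalized eigenfunctions
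$x_1\cdots x_q/|x|^{q-1}$ of even degree $q$, the minimum in
\eqref{intro} is raised to the power $2q-3$.

The exponent $(d+2)/(d-1)$ is familiar for fixed $d$. It occurs in the
approximation of the ball by zonotopes \citep{BLM} and in worst-case
rates for ReLU networks \citep{Bach,SX}. For an individual smooth
target, \citet{MX} proved a lower bound of this order when the hidden
weights are antipodally quasi-uniform. These results do not give the
order of the left side of \eqref{intro} when $d$ grows. There, Maurey's
sampling argument \citep{Pisier,Barron}, applied to the integral
representation of $F_{\alpha\beta}$, gives $O(d^2/m)$. To our
knowledge, the dimension-free rate, the necessity of the logarithm, and
the transition at $\log m=\sqrt d$ are new. We credit the tools that we
borrow at the places where they are used. The consequences for the model
of \citet{T25} are described in Sections~\ref{sec:relation}
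and~\ref{sec:implication}.

\section{Preliminaries}

Subsection~2.1 defines the quantities to be estimated. Subsection~2.2
recalls spherical harmonics, and Subsection~2.3 connects them with the
NTK.

Throughout, $d\ge2$, the degree $q\ge2$ is a fixed even integer, and
$A\ge1$ is a fixed number. The letters $c$ and $C$ denote positive
constants that depend only on $q$ and $A$ and may change between
occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Vectors are row
vectors, $\bar x=x/|x|$, and logarithms are natural.

\subsection{ReLU networks with free hidden weights}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and
the norm of $L^2$ of the standard Gaussian distribution on $\R^d$.
For a function $F$, put
\begin{align*}
\err_m(F)&=\inf\bigl\{\|F-f_{W,v}\|^2 :
 w_1,\dots,w_m\in\R^d,\ v\in\R^m\bigr\},\\
V_\varepsilon(F)&=\inf\Bigl\{\sum_i|v_i||w_i| :
 \|F-f_{W,v}\|\le\varepsilon\Bigr\}.
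\end{align*}
The second infimum is over networks of all finite widths, and
$\sum_i|v_i||w_i|$ is called the path norm. By homogeneity, we may take
all $w_i$ in the unit sphere $\Sp$ of $\R^d$.

The even part of a unit is
\[
\psi_w(x)=\frac{|w\cdot x|}{2}
=\frac{\phi(w\cdot x)+\phi(-w\cdot x)}{2},\qquad w\in\Sp.
\]
It is itself a network of width $2$ and path norm $1$. For a finite
signed measure $\nu$ on $\Sp$, let $\Psi\nu=\int\psi_w\,d\nu(w)$.
If $\nu=\sum_iv_i\delta_{w_i}$, then $f_{W,v}-\Psi\nu$ is linear. Hence
\begin{equation}\label{even}
\|F-\Psi\nu\|\le\|F-f_{W,v}\|\qquad\text{for every even function }F.
\end{equation}

\subsection{Spherical harmonics}

Let $\sigma$ be the uniform distribution on $\Sp$. For $p\ge1$, let
$\E_p$ denote expectation when $t$ is the first coordinate of a uniform
unit vector of $\R^p$. From
$\E_p[t^{2j}]=\prod_{i=0}^{j-1}(2i+1)/(2i+p)$ we obtain
\begin{gather}
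\E_p[t^{2j}]\le\frac{(2j-1)!!}{p^j},\qquad
\E_p[e^{\lambda|t|}]\le2\,\E_p[\cosh\lambda t]\le2e^{\lambda^2/(2p)},
\label{mom1}\\
\E_p[t^{2j}]\le\exp\Bigl(-\sum_{i=0}^{j-1}\frac{p-1}{2i+p}\Bigr)
\le\Bigl(1+\frac{2j}{p}\Bigr)^{-(p-1)/2}.\label{mom2}
\end{gather}

Let $N_\ell$ be the dimension of the space of spherical harmonics of
degree $\ell$ on $\Sp$. Then $N_q\asymp d^q$, and the sum of $N_\ell$
over even $\ell\le\ell_0$ is at most $\binom{\ell_0+d-1}{d-1}$.
Let $P_\ell$ be the Gegenbauer polynomial for $\Sp$ with $P_\ell(1)=1$.
Its leading coefficient $\kappa_\ell$ lies in $[1,2^\ell]$, and
$\E_d[P_\ell P_{\ell'}]=\delta_{\ell\ell'}/N_\ell$.
We use the following classical identities; see \citet{AH}. In them, $Y$
is a spherical harmonic of degree $\ell$, $G$ is a polynomial,
$u\in\Sp$, $|s|\le1$, and $z$ is uniform on $\Sp\cap u^\perp$.
\begin{align}
\int G(u\cdot w)Y(w)\,d\sigma(w)&=\E_d[GP_\ell]\,Y(u),\label{FH}\\
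\E_z\bigl[Y(su+\sqrt{1-s^2}\,z)\bigr]&=P_\ell(s)\,Y(u),\label{mean}\\
N_\ell\,\E_d[GP_\ell]&=\frac{\E_{d+2\ell}[G^{(\ell)}]}{\ell!\,\kappa_\ell},
\label{rod}\\
P_\ell(s)&=\E_{d-1}\bigl[(s+\mathrm{i}\sqrt{1-s^2}\,t)^\ell\bigr],
\label{lap}\\
P_\ell''(1)&=\frac{\ell(\ell-1)(\ell+d-2)(\ell+d-1)}{d^2-1}.\label{sec}
\end{align}
We write
\[
\Lambda(G)=N_q\,\E_d[GP_q]
\]
for the coefficient of $P_q$ in the Gegenbauer expansion of $G$.

Let $\Y_\ell$ be the space of the functions $|x|Y(\bar x)/\sqrt d$ with
$Y$ a spherical harmonic of degree $\ell$. The norm of such a function
is the $L^2(\sigma)$ norm of $Y$. The zonal functions
\[
Z_{\ell,u}(x)=\sqrt{N_\ell/d}\;|x|\,P_\ell(u\cdot\bar x)
\]
are unit vectors of $\Y_\ell$, and
$\langle Z_{\ell,u},Z_{\ell,w}\rangle=P_\ell(u\cdot w)$.

\subsection{Two expansions of the NTK}

The NTK of the model is $k(x,y)=\E[\phi(x\cdot g)\phi(y\cdot g)]$, where
$g$ is standard Gaussian. For $u,w\in\Sp$ we have
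$\langle\psi_u,\psi_w\rangle=k(u,w)-u\cdot w/4$. The power series of $k$
used by \citet{TIT} and \citet{T25} therefore reads
\begin{equation}\label{series}
\langle\psi_u,\psi_w\rangle=\sum_{j\ge0}a_j(u\cdot w)^{2j},
\end{equation}
where
\[
a_0=\frac1{2\pi},\qquad
a_{j+1}=\frac{\binom{2j}{j}}{2\pi\,4^j(2j+1)(2j+2)}.
\]
Thus $a_j\asymp(1+j)^{-5/2}$. Define the $d^j\times d^j$ moment matrix
$S_j(\nu)=\int(w^{\otimes j})^Tw^{\otimes j}\,d\nu(w)$. Integrating
\eqref{series} gives
\begin{equation}\label{tensor}
\|\Psi\nu\|^2=\sum_{j\ge0}a_j\|S_j(\nu)\|_\fro^2,
\end{equation}
where $\|\cdot\|_\fro$ is the Frobenius norm. This tensor form of the
Gaussian loss appears in \citet{GLM}.

The second expansion is the harmonic one \citep{Bach,BM}:
\begin{equation}\label{harm}
\psi_w=\sum_{\ell\ \mathrm{even}}b_\ell Z_{\ell,w},\qquad
\sum_{\ell\ \mathrm{even}}b_\ell^2=\frac14 .
\end{equation}
It shows that for even $\ell$ the elements of $\Y_\ell$ are
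eigenfunctions of the NTK, with eigenvalue $\mu_\ell=d\,b_\ell^2/N_\ell$.
To compare the two expansions, write
$t^{2j}=\sum_{\ell\ \mathrm{even}}\pi_{j\ell}P_\ell(t)$. The numbers
$\pi_{j\ell}$ are nonnegative by \eqref{rod}, and
$\sum_\ell\pi_{j\ell}=1$. For even $\ell$ we obtain
\begin{equation}\label{bl}
b_\ell^2=\sum_ja_j\pi_{j\ell}\ \ge\ \frac{a_{\ell/2}}{\kappa_\ell}>0.
\end{equation}
In particular, $|b_q|\asymp1$.

Let $F=|x|Y(\bar x)/\sqrt d$ be a unit vector of $\Y_q$, and put
$d\nu_F=b_q^{-1}\sqrt{N_q}\,Y\,d\sigma$. By \eqref{FH} and \eqref{harm},
we have $\Psi\nu_F=F$ and $\langle F,Z_{q,u}\rangle=Y(u)/\sqrt{N_q}$.
Further applications of \eqref{FH} give
\begin{equation}\label{nuF}
\int G(u\cdot w)\,d\nu_F(w)=\frac{\Lambda(G)\langle F,Z_{q,u}\rangle}{b_q},
\qquad
\|S_j(\nu_F)\|_\fro^2=\frac{\Lambda(t^{2j})}{b_q^2}.
\end{equation}

\section{Findings}

Let $\Y_q(A)$ be the set of $F\in\Y_q$ with $\|F\|=1$ that can be written
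as a finite sum
\begin{equation}\label{class}
F=\sum_ac_aZ_{q,u_a}\qquad\text{with}\qquad\sum_a|c_a|\le A .
\end{equation}
We check below that this class contains the explicit eigenfunctions of
degree at least two given by \citet{T25}.

\begin{theorem}\label{thm:width}
For all $d\ge2$, $m\ge2$ and $F\in\Y_q(A)$,
\[
\err_m(F)\asymp\min\{\log m,\sqrt d\}^{2q-3}\;m^{-\frac{d+2}{d-1}} .
\]
\end{theorem}

The lower bound is proved in Subsection~\ref{sec:lower} and the upper
bound in Subsection~\ref{sec:upper}. The formula describes three ranges
of the width:
\[
\err_m(F)\asymp
\begin{cases}
(\log m)^{2q-3}/m, & \log m\le\sqrt d,\\
d^{\,q-3/2}/m, & \sqrt d<\log m\le4(d-1),\\
d^{\,q-3/2}\,m^{-1-3/(d-1)}, & 4(d-1)<\log m .
\end{cases}
\]
The logarithm is absent for the first two groups of eigenfunctions.
Maurey's argument gives the error $O(1/m)$ for
$|x|/\sqrt d=\Psi\sigma/b_0$, and $x_l$ is a network of width two.
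The spaces $\Y_\ell$ with odd $\ell\ge3$ are orthogonal to every network
\citep{Basri}.

The size of the weights has a similar transition.

\begin{theorem}\label{thm:norm}
For all $d\ge2$, $0<\varepsilon\le1/2$ and $F\in\Y_q(A)$,
\[
V_\varepsilon(F)\asymp\min\{\log(1/\varepsilon),\sqrt d\}^{q}.
\]
\end{theorem}

This is proved in Subsection~\ref{sec:norm}.

\begin{example}
The orthonormal basis of $\Y_2$ constructed by \citet{T25} consists of
\[
F_{\alpha\beta}=\sqrt{\frac{d-1}{2d}}\,\bigl(Z_{2,u_+}-Z_{2,u_-}\bigr),
\qquad
F_\gamma=\sqrt{\frac{d-1}{d}}\,
\Bigl(Z_{2,e_\gamma}-\frac{Z_{2,e_d}}{\sqrt d+1}\Bigr),
\]
where $u_\pm=(e_\alpha\pm e_\beta)/\sqrt2$. All of these functions belong
to $\Y_2(\sqrt2)$, so Theorem~\ref{thm:width} gives \eqref{intro}.
\end{example}

The next proposition covers $x_1\cdots x_q/|x|^{q-1}$ and the other
examples of higher degree in that paper.

\begin{proposition}\label{prop:class}
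Let $Y\ne0$ be a homogeneous harmonic polynomial of degree $q$ in
$x_1,\dots,x_p$. There is an $A$, depending only on $Y$, such that the
normalization of $Y(x)/|x|^{q-1}$ belongs to $\Y_q(A)$ for every
$d\ge p$.
\end{proposition}

\begin{proof}
By polarization, $Y(x)=\sum_ac_a(u_a\cdot x)^q$ with finitely many unit
vectors $u_a\in\R^p$. Projection onto the spherical harmonics of degree
$q$ gives $Y(\bar x)=\kappa_q^{-1}\sum_ac_aP_q(u_a\cdot\bar x)$. Hence the
normalized function has a representation \eqref{class} whose
coefficients have absolute sum at most
$(N_q\int Y^2d\sigma)^{-1/2}\sum_a|c_a|$. This is bounded in $d$, because
$\int Y^2d\sigma=\|Y\|^2/\E|x|^{2q}$, the Gaussian norm $\|Y\|$ does not
depend on $d$, and $\E|x|^{2q}\asymp d^q\asymp N_q$.
\end{proof}

Some restriction on $F$ is needed for a dimension-free rate. Suppose that
$F$ is the normalization of $xQx^T/|x|$, where $Q$ is symmetric with
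trace zero and eigenvalues $\pm1$. By \eqref{nuF}, $S_1(\nu_F)$ is a
multiple of $Q$ whose Frobenius norm has order one. If $\nu$ has $m$
atoms, then $S_1(\nu)$ has rank at most $m$. So \eqref{even} and
\eqref{tensor} give $\err_m(F)\ge c(1-m/d)$.

Theorem~\ref{thm:width} also determines how well a bias-free network can
multiply its inputs.

\begin{corollary}\label{cor:product}
For all $d\ge q$ and $m\ge2$,
\[
\err_m(x_1x_2\cdots x_q)\asymp\frac1d+\frac{(\log m)^{2q-3}}{m}.
\]
\end{corollary}

\begin{proof}
Let $F$ be the normalization of $x_1\cdots x_q/|x|^{q-1}$. Every network
has the form $|x|h(\bar x)$. Since $|x|$ and $\bar x$ are independent, the
projection of $x_1\cdots x_q$ onto the functions of this form is
$\tau F$, where
\[
\tau^2=\frac{(\E|x|^{q+1})^2}{\E|x|^2\;\E|x|^{2q}}
=\frac{\Gamma(\frac{d+q+1}2)^2}{\Gamma(\frac d2+1)\,\Gamma(\frac d2+q)}.
\]
Thus $\err_m(x_1\cdots x_q)=1-\tau^2+\tau^2\err_m(F)$. The number
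$-\log\tau^2$ is a second difference of $\log\Gamma$ with step $(q-1)/2$,
and $(\log\Gamma)''(s)\asymp1/s$ for $s\ge1$. Hence $1-\tau^2\asymp1/d$
and $\tau^2\asymp1$. If $\log m\le\sqrt d$, the claim follows from
Proposition~\ref{prop:class} and Theorem~\ref{thm:width}. Otherwise both
$\err_m(F)$ and $(\log m)^{2q-3}/m$ are at most $C/(\log m)^2\le C/d$.
\end{proof}

\section{Relation Between Optimal and Random Hidden Weights}
\label{sec:relation}

For fixed $W$, let $\mathcal H_m=\{f_{W,v}:v\in\R^m\}$. The following
dimension count is well known; see \citet{GMMM} for much more precise
statements. We include it for comparison.

\begin{proposition}
Suppose that the law of $(w_1,\dots,w_m)$ is invariant under simultaneous
orthogonal transformations. Then every $F\in\Y_q$ with $\|F\|=1$ satisfies
\[
\E_W\Bigl[\min_v\|F-f_{W,v}\|^2\Bigr]\ge1-\frac m{N_q}.
\]
\end{proposition}

\begin{proof}
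Let $\Pi$ be the projection onto $\mathcal H_m$. The quadratic form
$F\mapsto\E_W\|\Pi F\|^2$ on $\Y_q$ is orthogonally invariant, and $\Y_q$
is irreducible. So the form is a multiple of $\|F\|^2$. Its trace is at
most $m$.
\end{proof}

Hence the order $d^2$ in the width condition of \citet{T25} cannot be
lowered for random hidden weights, even if only one $F_{\alpha\beta}$ is
wanted. By Theorem~\ref{thm:width}, hidden weights adapted to that
function remove the dependence on $d$ completely.

The lower bound also limits the correspondence between the Fisher
information matrix $J$ and the NTK at finite width. Let $W$ be arbitrary,
and let $v$ be an eigenvector of $J$ with a nonzero eigenvalue. Then
$f_{W,v}$ is an eigenfunction of the finite-width kernel \citep{T25}. The
squared sine of its angle with $F_{\alpha\beta}$ is at least
$\err_m(F_{\alpha\beta})$. So for $2\le m\le e^{\sqrt d}$ this angle is at
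least $c\sqrt{\log m/m}$, whether $W$ is random, designed or trained. We do
not claim that the optimal networks of Theorem~\ref{thm:width} come from
eigenvectors of $J$.

\section{Implications for the Size of the Weights and for Biases}
\label{sec:implication}

The model of \citet{T25} has $|v|\le1$ and $\E\sum_i|w_i|^2=d$. In their
approximation formula, the coefficient of $F_{\alpha\beta}$ is at most
$\sqrt{\mu_2}\asymp d^{-1/2}$. Let us keep the constraints $|v|\le1$ and
$\sum_i|w_i|^2\le d$, but choose $W$ and $m$ freely. By the Cauchy--Schwarz
inequality and a rescaling of each unit, we obtain exactly the networks
of path norm at most $\sqrt d$. By Theorem~\ref{thm:norm}, the supremum of
the $\theta$ for which $\theta F_{\alpha\beta}$ can be realized with
relative error $\varepsilon\le1/2$ has order
\[
\frac{\sqrt d}{\min\{\log^2(1/\varepsilon),\,d\}} .
\]
At a fixed accuracy, the amplitude $\sqrt{\mu_2}$ can therefore be improved
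by a factor of order $d$. At accuracy $e^{-\sqrt d}$ or better, it can be
improved only by a constant factor.

Corollary~\ref{cor:product} measures the cost of omitting biases. With
biases, one can use $4x_1x_2=(x_1+x_2)^2-(x_1-x_2)^2$ and interpolate each
square linearly on an interval of length $C\sqrt{\log m}$. The squared
error is then $O(m^{-4}\log^2m)$ in every dimension. Without biases, the
error is small only if $d$ is large. The coordinates on which the target
does not depend then act as random biases, as the construction in
Subsection~\ref{sec:upper} shows. No number of such coordinates brings
the error below order $\log m/m$.

\section{The proofs of the theorems}

In this section $\omega=\min\{\log m,\sqrt d\}$. Note that
$\omega\ge\log2$ and $(d+2)/(d-1)=1+3/(d-1)$.

\subsection{Proof of the lower bound in Theorem~\ref{thm:width}}
\label{sec:lower}

The moment matrices of a network of width $m$ have rank at most $m$. So
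their nuclear norms are at most $\sqrt m$ times their Frobenius norms. This
observation underlies the quantitative Schur product theorems of
\citet{Vybiral} and \citet{Khare}; see \citet{HKNV} for applications to
quadrature. We need to detect a large nuclear norm at an order $j$ near
$n^2$, using only the moments of order at most $n$. We do this with a
Chebyshev polynomial on an integer grid, a device familiar from the
approximate degree of the OR function \citep{NS}.

Let $T_n$ be the Chebyshev polynomial of degree $n$. Recall that
\begin{equation}\label{cheb}
\max_{[-1,1]}|T_n^{(r)}|=T_n^{(r)}(1)
=\prod_{i=0}^{r-1}\frac{n^2-i^2}{2i+1}.
\end{equation}
For integers $n\ge q/2$ and $M\ge2n^2$, put $\chi(s)=T_n(1-2s/M)$ and
\[
G(t)=\sum_{i=0}^M\binom Mi t^{2i}(1-t^2)^{M-i}\chi(i).
\]
Since $|\chi(i)|\le1$, we have $|G|\le1$ on $[-1,1]$.

\begin{lemma}\label{lem:test}
There is a constant $c_1\in(0,1/8]$ such that the following hold for all
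such $n,M$ and all $u\in\Sp$.
\begin{enumerate}
\item[(a)] If $n=q/2$ or $n\le c_1\sqrt d$, then $|\Lambda(G)|\ge cn^q$.
\item[(b)] Every finite signed measure $\nu$ on $\Sp$ satisfies
$|\int G(u\cdot w)\,d\nu|\le Ce^{4n}\|\Psi\nu\|$.
\item[(c)] If $\nu$ is supported on at most $m$ points and $j\ge M$, then
$|\int G(u\cdot w)\,d\nu|\le\sqrt m\,\|S_j(\nu)\|_\fro$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forward difference form of a Bernstein polynomial gives
$G(t)=\sum_{r=0}^ng_rt^{2r}$, where
\[
g_r=\binom Mr\Delta^r\chi(0)
=\binom Mr\Bigl(-\frac2M\Bigr)^rT_n^{(r)}\Bigl(1-\frac{2\xi_r}M\Bigr)
\]
for some $\xi_r\in[0,r]$. By \eqref{cheb},
\begin{equation}\label{gr}
|g_r|\le\frac{2^rn^{2r}}{r!\,(2r-1)!!}=\frac{(2n)^{2r}}{(2r)!}.
\end{equation}

(a) Take $r=q/2$. The mean value theorem and \eqref{cheb} give
\[
T_n^{(r)}\Bigl(1-\frac{2\xi_r}M\Bigr)
\ge T_n^{(r)}(1)\Bigl(1-\frac{2r}{M}\cdot\frac{n^2-r^2}{2r+1}\Bigr)
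\ge\frac{T_n^{(r)}(1)}2\ge cn^q .
\]
Since $\binom Mr\ge(M/r)^r$, it follows that $|g_{q/2}|\ge cn^q$.
By \eqref{gr} and \eqref{mom1},
\[
\bigl|\E_{d+2q}[G^{(q)}]-q!\,g_{q/2}\bigr|
\le\sum_{i\ge1}\frac{(2n)^{q+2i}}{(2i)!}\,\frac{(2i-1)!!}{d^i}
=(2n)^q\bigl(e^{2n^2/d}-1\bigr).
\]
The left side is zero if $n=q/2$. It is at most $q!\,|g_{q/2}|/2$ if
$n\le c_1\sqrt d$ and $c_1$ is small. Now (a) follows from \eqref{rod}.

(b) By \eqref{tensor},
\[
\Bigl|\int(u\cdot w)^{2r}d\nu\Bigr|\le\|S_r(\nu)\|_\fro
\le a_r^{-1/2}\|\Psi\nu\|\le C\,4^r\|\Psi\nu\| .
\]
Multiply by $|g_r|$, use \eqref{gr}, and sum over $r$.

(c) Extend $u$ to an orthonormal basis of $\R^d$, and form the product
basis of $(\R^d)^{\otimes j}$. Let $B$ be diagonal in this basis. Its entry
at a basis vector is $\chi(i)$, where $i$ counts how many of the first $M$
factors equal $u$. The operator norm of $B$ is at most $1$. For $w\in\Sp$,
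the squared coordinates of $w^{\otimes j}$ form a product distribution,
under which $i$ is binomial with parameters $M$ and $(u\cdot w)^2$. Hence
$w^{\otimes j}B(w^{\otimes j})^T=G(u\cdot w)$, and
\[
\int G(u\cdot w)\,d\nu=\operatorname{tr}\bigl(BS_j(\nu)\bigr).
\]
The absolute value of this trace is at most the nuclear norm of
$S_j(\nu)$, a matrix of rank at most $m$.
\end{proof}

Let $F\in\Y_q(A)$. Taking the inner product of \eqref{class} with $F$, we
find $u\in\Sp$ with $|\langle F,Z_{q,u}\rangle|\ge1/A$. Under the condition
of Lemma~\ref{lem:test}(a), \eqref{nuF} then gives
\begin{equation}\label{signal}
\Bigl|\int G(u\cdot w)\,d\nu_F\Bigr|\ge cn^q .
\end{equation}

Assume first that $m\ge m_0:=\lceil e^{8(q+1)}\rceil$. Let $\nu$ be
supported on at most $m$ points, and put $\varepsilon=\|F-\Psi\nu\|$. By
\eqref{even}, it is enough to bound $\varepsilon$ from below. Choose
\[
n=\max\{q/2,\lfloor c_1\omega\rfloor\},\qquad
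M=\bigl\lceil L\,\omega^2m^{2/(d-1)}\bigr\rceil ,
\]
where $L$ is a large number to be fixed later. Until then, $c$ and $C$ do
not depend on $L$. We have $n\asymp\omega$ and $e^{4n}\le C\sqrt m$. For
large $L$, we also have $M\ge2n^2\ge q$.

Since $\sum_{j=M}^{2M}a_j\ge cM^{-3/2}$, identity \eqref{tensor} for
$\nu-\nu_F$ yields an integer $j\in[M,2M]$ with
$\|S_j(\nu-\nu_F)\|_\fro\le CM^{3/4}\varepsilon$. Apply
Lemma~\ref{lem:test}(b) to $\nu_F-\nu$ and Lemma~\ref{lem:test}(c) to $\nu$.
With \eqref{signal}, we obtain
\begin{equation}\label{chain}
c\,\omega^q\le Ce^{4n}\varepsilon+\sqrt m\,\|S_j(\nu)\|_\fro
\le C\sqrt m\,M^{3/4}\varepsilon+\sqrt m\,\|S_j(\nu_F)\|_\fro .
\end{equation}

We claim that
\begin{equation}\label{small}
m\,\|S_j(\nu_F)\|_\fro^2\le CL^{-1/2}\omega^{2q}.
\end{equation}
Put $D=d+2q$, so that $D\le(q+1)d$. Put $L'=L/(q+1)$, and assume $L'\ge2$.
By \eqref{nuF}, \eqref{rod}, \eqref{mom2} and $2j-q\ge j$,
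\[
\|S_j(\nu_F)\|_\fro^2\le Cj^q\Bigl(1+\frac jD\Bigr)^{-(D-1)/2}
\le C\min\{j,D\}^q\Bigl(1+\frac jD\Bigr)^{-(d-1)/2}.
\]
Suppose that $\omega=\sqrt d$. Then $D\le C\omega^2$ and
$j/D\ge L'm^{2/(d-1)}$. So the right side is at most
$C\omega^{2q}(L')^{-(d-1)/2}/m$, which gives \eqref{small}.

Suppose instead that $\omega=\log m<\sqrt d$. Then $m^{2/(d-1)}\le e^3$, so
$j\le CL\omega^2$. Since $\omega^2/d\le1$, Bernoulli's inequality gives
$1+j/D\ge1+L'\omega^2/d\ge(1+L')^{\omega^2/d}$. Since $m\ge m_0$, we have
$\omega^2/4\ge q+1+\omega$. Therefore
\[
\|S_j(\nu_F)\|_\fro^2\le CL^q\omega^{2q}(1+L')^{-\omega^2/4}
\le CL^{-1}\omega^{2q}e^{-\omega},
\]
and \eqref{small} follows again.

Now fix $L$, depending only on $q$ and $A$, so large that the last term of
\eqref{chain} is at most half of the left side. Then
\[
\varepsilon^2\ge\frac{c\,\omega^{2q}}{mM^{3/2}}
\ge c\,\omega^{2q-3}m^{-1-3/(d-1)} .
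\]
For $2\le m<m_0$, the asserted rate has order one, and
$\err_m(F)\ge\err_{m_0}(F)\ge c$. This proves the lower bound. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:width}}
\label{sec:upper}

We use Maurey's lemma \citep{Pisier} in the following form. Suppose that
$f=\int h_\theta\,d\rho(\theta)$ in a Hilbert space. Then for every $p\ge1$,
some linear combination of $p$ of the $h_\theta$ has squared distance at
most
\begin{equation}\label{maurey}
\frac1p\Bigl(\int\|h_\theta\|\,d|\rho|(\theta)\Bigr)^2
\end{equation}
from $f$. This follows by drawing $p$ independent samples with law
proportional to $\|h_\theta\|\,d|\rho|$. We shall sample small groups of
units that nearly cancel.

For orthogonal $u,z\in\Sp$ and $t\in[0,1]$, put
$w_\pm=\pm tu+\sqrt{1-t^2}\,z$ and
\[
h_{u,t,z}=\frac{\psi_{w_+}+\psi_{w_-}}2-\psi_z .
\]
This is a network of width $6$ and path norm $2$. Let $U=|u\cdot x|$ and
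$U'=|z\cdot x|$, which are independent. Then
$2h_{u,t,z}=\max\{tU,\sqrt{1-t^2}\,U'\}-U'$, and so
\[
-t^2U'\le2h_{u,t,z}\le\phi(tU-U').
\]
The density of $U'$ is at most $\sqrt{2/\pi}$, whence
$\E[\phi(tU-U')^2]\le\sqrt{2/\pi}\;t^3\,\E[U^3]/3\le t^3$. Therefore
\begin{equation}\label{hat}
\|h_{u,t,z}\|\le t^{3/2}.
\end{equation}

For a finite signed measure $\rho$ on $[0,1]$, write $\|\rho\|_1$ for its
total variation. Define $H_u\rho=\int\E_z[h_{u,t,z}]\,d\rho(t)$, with $z$
uniform on $\Sp\cap u^\perp$. By \eqref{harm} and \eqref{mean},
\begin{equation}\label{Hrho}
H_u\rho=\sum_{\ell\ \mathrm{even}}b_\ell
\Bigl(\int\bigl(P_\ell(t)-P_\ell(0)\bigr)\,d\rho(t)\Bigr)Z_{\ell,u}.
\end{equation}

\begin{lemma}\label{lem:rho}
There are signed measures $\rho_\infty$ and $\rho_n$ $(n=q,q+1,\dots)$ on
$[0,1]$ such that, for all $u\in\Sp$,
\[
H_u\rho_\infty=Z_{q,u},\qquad
\|\rho_\infty\|_1\le Cd^{q/2},\qquad
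\int t^{3/2}d|\rho_\infty|\le Cd^{q/2-3/4},
\]
and, with $C_n=Ce^{12n^2/d}$,
\begin{gather*}
\|H_u\rho_n-Z_{q,u}\|\le C_nn^q2^{-n},\\
\|\rho_n\|_1\le C_nn^q,\qquad
\int t^{3/2}d|\rho_n|\le C_nn^{q-3/2}.
\end{gather*}
\end{lemma}

\begin{proof}
Note that $\Lambda(P_\ell-P_\ell(0))=\delta_{\ell q}$. Define $\rho_\infty$ by
\[
\int g\,d\rho_\infty=b_q^{-1}N_q\,\E_d[g(|t|)P_q(t)].
\]
Then \eqref{Hrho} gives $H_u\rho_\infty=Z_{q,u}$. The two bounds follow from
the Cauchy--Schwarz inequality, since $\E_d[P_q^2]=1/N_q$ and
$\E_d|t|^3\le Cd^{-3/2}$.

To construct $\rho_n$, let $\|\cdot\|_I$ be the maximum norm on
$I=[-1/2,1/2]$. The Bernstein--Walsh inequality says that a polynomial $R$
of degree at most $r$ satisfies
$|R(\zeta)|\le|2\zeta+\sqrt{4\zeta^2-1}|^r\|R\|_I$, where the root is chosen
to make the modulus at least one. Since $s+\sqrt{s^2+1}\le e^s$ for $s\ge0$,
it implies
\begin{equation}\label{BW}
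|R(\zeta)|\le e^{2r|\zeta|}\|R\|_I\qquad(\zeta\in\mathbb C).
\end{equation}

Put $\delta=1/(22n)$. Let $g(t)=t^2Q(t)$ be an even polynomial of degree at
most $n$ with $|g(t)|\le t^{3/2}$ on $[\delta,1/2]$. We bound $\Lambda(g)$.
Apply \eqref{BW} to $\zeta Q(\zeta)^2$ on the circle $|\zeta|=1/(4n)$. By the
maximum principle, $|Q|^2\le4en\|tQ^2\|_I$ inside this circle. The same
bound is trivial on the rest of $I$. Also $|t|Q(t)^2\le1$ for
$\delta\le|t|\le1/2$. Hence
\[
\|Q\|_I^2\le11n\max\{1,\delta\|Q\|_I^2\},
\]
and the choice of $\delta$ forces $\|Q\|_I^2\le11n$. By \eqref{BW} again,
$|g(\zeta)|\le\sqrt{11n}\,|\zeta|^2e^{2n|\zeta|}$. Cauchy's estimate on the
circle of radius $1/n$ about a real $t$ now gives
$|g^{(q)}(t)|\le Cn^{q-3/2}e^{4n|t|}$. By \eqref{rod} and \eqref{mom1},
\[
|\Lambda(g)|\le Cn^{q-3/2}e^{8n^2/d}.
\]

This bounds the norm of the functional $t^{-3/2}g\mapsto\Lambda(g)/b_q$ on a
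subspace of the continuous functions on $[\delta,1/2]$. By the Hahn--Banach
and Riesz theorems, there is a signed measure $\rho_n$ on $[\delta,1/2]$ with
\[
\int t^{3/2}d|\rho_n|\le Cn^{q-3/2}e^{8n^2/d},\qquad
\int g\,d\rho_n=\frac{\Lambda(g)}{b_q}
\]
for all even polynomials $g$ of degree at most $n$ with $g(0)=0$. As
$t\ge\delta$ on its support, $\|\rho_n\|_1\le Cn^qe^{8n^2/d}$.

For $\rho=\rho_n$, the terms of \eqref{Hrho} with $\ell\le n$ add up to
$Z_{q,u}$. Let $\ell>n$ and $s\in I$. The number $s+\mathrm i\sqrt{1-s^2}\,t$ in
\eqref{lap} has modulus at most $\min\{1,e^{2|t|}/2\}$. So \eqref{mom1} gives
\[
|P_\ell(s)|\le2^{-n}\,\E_{d-1}[e^{2n|t|}]\le2^{1-n}e^{4n^2/d}.
\]
The $Z_{\ell,u}$ are orthonormal and $\sum b_\ell^2=1/4$. Hence the sum of the
remaining terms has norm at most $2^{1-n}e^{4n^2/d}\|\rho_n\|_1$.
\end{proof}

Let $F$ be as in \eqref{class}. Since $\err_m(F)\le1$, we may assume $m\ge6$.
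Apply \eqref{maurey} to $\sum_ac_aH_{u_a}\rho$, with $\theta=(a,t,z)$ and
$p=\lfloor m/6\rfloor$. By \eqref{hat},
\begin{equation}\label{master}
\sqrt{\err_m(F)}\le A\sup_u\|H_u\rho-Z_{q,u}\|
+\frac{C}{\sqrt m}\int t^{3/2}d|\rho| .
\end{equation}

\medskip
\noindent\emph{The range $\log m\le\sqrt d$.}
Take $\rho=\rho_n$ with $n=q+\lceil\log m\rceil$. Then $n\asymp\log m$ and
$C_n\le C$. Also $n^{3/2}2^{-n}\le Ce^{-n/2}\le C/\sqrt m$. So \eqref{master}
gives $\err_m(F)\le C(\log m)^{2q-3}/m$.

\medskip
\noindent\emph{The range $\sqrt d<\log m\le4(d-1)$.}
Take $\rho=\rho_\infty$. Then \eqref{master} gives
$\err_m(F)\le Cd^{q-3/2}/m$.

In both of these ranges $m^{3/(d-1)}\le e^{12}$, so these are the asserted
bounds.

\medskip
\noindent\emph{The range $\log m>4(d-1)$.}
Put $\ell_0=\lfloor(d-1)m^{1/(d-1)}/(8e)\rfloor$. Then $\ell_0\ge d$,
$\ell_0\asymp d\,m^{1/(d-1)}$, and
\[
r_0:=\sum_{\ell\le\ell_0,\ \ell\ \mathrm{even}}N_\ell
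\le\binom{\ell_0+d-1}{d-1}\le\Bigl(\frac{2e\ell_0}{d-1}\Bigr)^{d-1}\le\frac m4 .
\]
Differentiating $t^{2j}=\sum_\ell\pi_{j\ell}P_\ell(t)$ twice at $t=1$ gives
$\sum_\ell\pi_{j\ell}P_\ell''(1)\le4j^2$. Put $X=\ell_0^2/d\ge1$. By
\eqref{sec}, $P_\ell''(1)\ge0$ for all $\ell$, and $P_\ell''(1)\ge X^2$ for
$\ell>\ell_0$. Markov's inequality and \eqref{bl} yield
\begin{equation}\label{tail}
\eta:=\sum_{\ell>\ell_0,\ \ell\ \mathrm{even}}b_\ell^2
\le\sum_{j}a_j\min\Bigl\{1,\frac{4j^2}{X^2}\Bigr\}\le CX^{-3/2}.
\end{equation}

We choose the hidden weights by volume sampling. The following argument
is that of \citet{GS} and \citet{BBC}. Take an orthonormal basis $(f_i)$ of
$\bigoplus_{\ell\ \mathrm{even}}\Y_\ell$ that contains $F$ and whose members
each lie in one $\Y_\ell$. By \eqref{harm}, the functions
$w\mapsto\langle\psi_w,f_i\rangle$ are orthogonal in $L^2(\sigma)$. Their
squared norms are $\lambda_i=b_\ell^2/N_\ell>0$ for $f_i\in\Y_\ell$. Let $s_p$
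be the $p$th elementary symmetric function of the $\lambda_i$. Let $s_p'$ be
the same function with the entry belonging to $F$ omitted.

Let $p=\lfloor m/2\rfloor$, and let $w_1,\dots,w_p$ be independent with law
$\sigma$. The Cauchy--Binet formula and the orthogonality above give
\begin{align*}
\E\det\operatorname{Gram}(\psi_{w_1},\dots,\psi_{w_p})&=p!\,s_p,\\
\E\det\operatorname{Gram}(F,\psi_{w_1},\dots,\psi_{w_p})&=p!\,s_p' .
\end{align*}
For the second line, note that this determinant equals the Gram
determinant of the projections of the $\psi_{w_i}$ onto $F^\perp$. It also
equals the first determinant times the squared distance from $F$ to the
span of the $\psi_{w_i}$. That span consists of networks of width
$2p\le m$. Hence $\err_m(F)\le s_p'/s_p$.

Clearly $(b_q^2/N_q)\,s_p'\le s_{p+1}$. Every set of $p+1$ indices contains at
least $p+1-r_0\ge m/4$ indices of degree above $\ell_0$. Counting the sets
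with one such index marked gives $(m/4)\,s_{p+1}\le\eta\,s_p$. With
\eqref{tail} and $X\asymp d\,m^{2/(d-1)}$, we conclude that
\[
\err_m(F)\le\frac{4N_q\,\eta}{b_q^2\,m}\le Cd^{q-3/2}m^{-1-3/(d-1)} .
\]
This proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:norm}

Suppose that $\|F-f_{W,v}\|\le\varepsilon$ with all $w_i\in\Sp$, and put
$\nu=\sum_iv_i\delta_{w_i}$. Use the polynomial $G$ of Lemma~\ref{lem:test} with
\[
n=\max\bigl\{q/2,\ \lfloor c_1\min\{\log(1/\varepsilon),\sqrt d\}\rfloor\bigr\},
\qquad M=2n^2 .
\]
Since $|G|\le1$, it follows from \eqref{signal}, \eqref{even} and
Lemma~\ref{lem:test}(b) that
\[
\sum_i|v_i|\ge\Bigl|\int G(u\cdot w)\,d\nu\Bigr|
\ge cn^q-Ce^{4n}\varepsilon\ge cn^q-C\sqrt\varepsilon .
\]
This proves the lower bound when $\varepsilon$ is below a small constant. For
the remaining $\varepsilon\le1/2$, the asserted bound has order one, and
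$\sum_i|v_i|\ge\|f_{W,v}\|\ge1/2$.

For the upper bound, let $F$ be as in \eqref{class}, and let $\rho$ be one of
the measures in Lemma~\ref{lem:rho}. Sample $a$ proportionally to $|c_a|$, $t$
proportionally to $|\rho|$, and $z$ uniformly on $\Sp\cap u_a^\perp$. By the law
of large numbers, $\sum_ac_aH_{u_a}\rho$ is an $L^2$ limit of finite networks of
path norm at most $2A\|\rho\|_1$. The choice $\rho=\rho_\infty$ gives
$V_\varepsilon(F)\le Cd^{q/2}$ for every $\varepsilon$.

For $q\le n\le\sqrt d$, Lemma~\ref{lem:rho} gives
$\|F-\sum_ac_aH_{u_a}\rho_n\|\le C'n^q2^{-n}$, where $C'$ depends only on $q$ and
$A$. Let $n$ be the least integer with $n\ge q$ and
$C'n^q2^{-n}\le\varepsilon/2$. Then $n\le C\log(1/\varepsilon)$. If $n\le\sqrt d$, the
choice $\rho=\rho_n$ gives $V_\varepsilon(F)\le Cn^q$. In either case
$V_\varepsilon(F)\le C\min\{n,\sqrt d\}^q$, which proves the theorem. \qed

\end{document}
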